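# The Optimal Complexity Exponent of a Parallel Descent Algorithm with Inexact Ratio Tests

Claude

*Autonomous unpublished manuscript*

**Abstract** The decomposition algorithm of Fukushima, Haddou, Nguyen, Strodiot and Sugimoto is a dual proximal gradient method whose steps must pass a ratio test. We determine how much can be gained by changing its rule for the step-size parameter. Let $\kappa=LR^2/\varepsilon$, where $L$ is the Lipschitz constant of the gradient, $R$ bounds the initial distance to a dual solution, and $\varepsilon$ is the required accuracy in the dual objective. We give a rule that uses $L$ and $\kappa$ and needs $O(\kappa^{p}\sqrt{\log\kappa})$ iterations, where $p=(1+\log_{1+\sqrt2}2)/2=0.8932\ldots$. In high dimension no deterministic rule has a smaller exponent, provided that its observations may carry an arbitrarily small fixed relative error. The original rule needs $\kappa^{1-o(1)}$ iterations in the worst case, even with exact observations.

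**Key Words** Decomposition, descent method, ratio test, step-size rule, lower bound.

**Abbreviated Title** Complexity of a parallel descent algorithm

## 1. Introduction

We are concerned with the number of iterations needed by a decomposition method for the problem

$$\text{minimize}\quad f_0(x)+\sum_{i=1}^m f_i(x)\quad\text{over}\quad x\in R^n. \tag{1.1}$$

Here $f_0$ is finite, differentiable and strongly convex with modulus $\alpha$, and the other functions are closed, proper and convex. Fukushima, Haddou, Nguyen, Strodiot and Sugimoto [4] work with the dual

$$\text{minimize}\quad f_0^*(y_1+\cdots+y_m)+\sum_{i=1}^m f_i^*(-y_i). \tag{1.2}$$

Its first term has a Lipschitz gradient with constant $L=m/\alpha$, and a proximal gradient step for it splits into $m$ independent subproblems. Han and Lou [6] fix the step size beforehand. In [4] a step is kept only if the actual decrease exceeds a given fraction of the predicted one, and the ratio of the two decreases determines the next step size. Global convergence is proved there, without a rate.

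We keep the subproblem and the ratio test, and ask for the best way of choosing step sizes. Suppose that a solution lies within distance $R$ of the initial point and that the objective error is to be reduced to $\varepsilon$. Put

$$\kappa=\frac{LR^2}{\varepsilon},\qquad \rho=1+\sqrt2,\qquad \beta=\frac{\log2}{\log\rho}=0.7864\ldots,\qquad p=\frac{1+\beta}{2}=0.8932\ldots.$$

The constant step size $1/L$ needs $O(\kappa)$ iterations. We prove three results.

1. A recursive rule that knows $L$ and $\kappa$ needs $O(\kappa^p\sqrt{\log\kappa})$ iterations, rejected ones included, and never increases the objective (Theorem 3.5).
2. The exponent $p$ is optimal among deterministic rules that observe the trial steps and both decreases up to a small fixed relative error $\delta>0$ (Theorem 5.1).
3. Suppose that accepted steps can grow only by a fixed factor from a bounded initial value, as in [4]. Then a descent method needs $\kappa^{1-o(1)}$ iterations, whatever it knows about the problem (Theorem 5.2).

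In both lower bounds the dimension grows with $\kappa$. In Theorem 5.1 the errors are chosen adversarially, and we do not settle the case $\delta=0$.

The closest earlier work concerns step sizes that are fixed in advance and may increase the objective. Altschuler and Parrilo [1] obtained $O(\kappa^\beta)$ iterations for gradient descent, and Bok and Altschuler [2] extended this to proximal gradient steps. Since $p>\beta$, our second result shows that insisting on descent costs a power of $\kappa$, which adaptivity does not recover in our model. The exponent $p$ also appears in the anytime schedule of Zhang, Lee, Du and Chen [12], but neither that schedule nor the adaptive rules of [13] guarantee descent. Lower bounds for predetermined schedules are due to Tsai, Fatkhullin, Zhang and He [9], Ma and Chen [8], and Ye and Liu [10]. Jeong and Hong [7] showed that the rate of [1] is sharp. These bounds choose the function after the schedule, so they do not cover a rule that reacts to the function and rejects steps.

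We borrow several ideas. Lemma 3.2 adapts the composition of schedules in [5, 11] to the proximal setting. Marking selected steps, passing an overshoot to a new coordinate and bending the path between marks are ideas from the lower-bound literature [8, 10], and Lemma 4.1 is a version of the extremal problem to which they lead. We prove every version that we use. The new point in the lower bound is that an overly fast run of steps lets an undetectably small part of the problem grow until it forces a rejection.

Section 2 defines the algorithms, and Section 3 proves the upper bound. Section 4 builds the components of the hard problems, which Section 5 assembles. Section 6 returns to (1.1).

## 2. Basic Algorithm

We consider

$$\text{(P)}\qquad\text{minimize}\quad \Phi(y)=f(y)+g(y)\quad\text{over}\quad y\in R^N,$$

where $f$ is convex with an $L$-Lipschitz gradient and $g$ is closed, proper and convex. Some minimizer $y^*$ lies within distance $R$ of $y^1\in\operatorname{dom}g$, and $\Phi^*=\Phi(y^*)$. We use the step size $t=1/\lambda$ in place of the parameter $\lambda$ of [4]. The *trial of size $t$ at $y$* is the minimizer $d$ of

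$$\frac{\|d\|^2}{2t}+\Psi(y;d),\qquad \Psi(y;d)=f(y)+\nabla f(y)^Td+g(y+d).$$

We write

$$\Delta\Phi=\Phi(y)-\Phi(y+d),\qquad \Delta\Psi=\Phi(y)-\Psi(y;d),\qquad B=\Delta\Psi-\Delta\Phi .$$

Strong convexity of the subproblem gives, for every $z$,

$$\|y+d-z\|^2+\|d\|^2+2t\,(\Psi(y;d)-\Phi(z))\le\|y-z\|^2. \tag{2.1}$$

In particular $\Delta\Psi\ge\|d\|^2/t$. Also $0\le B\le L\|d\|^2/2$.

**Algorithm 1.**

*Step 1.* Fix $\mu_0\in(0,1)$ and $\delta\ge0$, and let $k:=1$.

*Step 2.* Choose $t_k>0$ and compute the trial $d$ of size $t_k$ at $y^k$. Terminate if $d=0$.

*Step 3.* Receive a *report* $(\widetilde{\Delta\Phi},\widetilde{\Delta\Psi},\tilde d)$ such that

$$|\widetilde{\Delta\Phi}-\Delta\Phi|\le\delta\,\Delta\Psi,\qquad |\widetilde{\Delta\Psi}-\Delta\Psi|\le\delta\,\Delta\Psi,\qquad \|\tilde d-d\|\le\delta\|d\|. \tag{2.2}$$

*Step 4.* Accept the trial ($y^{k+1}:=y^k+d$) or reject it ($y^{k+1}:=y^k$). Acceptance is allowed only if $\widetilde{\Delta\Phi}>\mu_0\widetilde{\Delta\Psi}$. Increase $k$ and return to Step 2.

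A *rule* makes the choices in Steps 2 and 4 as deterministic functions of the reports and of $L,R,\varepsilon,N$. Errors proportional to the predicted decrease are customary for trust region methods [3]. The method of [4] is a rule with $\delta=0$.

Our own rule accepts whenever it may. Let $a_j=(1-\mu_0)\rho^{j-1}/(2L)$, so that $a_j=2a_{j-1}+a_{j-2}$.

**Procedure Block$(j)$.** If $j\in\{0,1\}$, try the size $a_j$. If $j\ge2$, do the following.

*Step 1.* Run Block$(j-1)$.

*Step 2.* Try the size $a_{j-2}$. If the trial is rejected, run Block$(j-2)$.

*Step 3.* Run Block$(j-1)$.

The *recursive rule* repeats Block$(j_*)$, where $j_*\ge2$ is the least integer with $\rho^{j_*}\ge\sqrt\kappa$.

## 3. Convergence of Basic Algorithm

In this section $0\le\delta\le\min\{\mu_0,1-\mu_0\}/4$. An accepted trial then has $\Delta\Phi\ge\mu_0\Delta\Psi/2$, and a trial rejected by the recursive rule has

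$$B\ge(1-\mu_0)\Delta\Psi/2. \tag{3.1}$$

Since $B\le(Lt/2)\Delta\Psi$, the sizes $a_0$ and $a_1$ are always accepted.

Let $G(y)=\operatorname{dist}(0,\partial\Phi(y))$. For $a>0$ and $S\ge0$, we call $(y,y')$ an *$(a,S)$-pair* if

$$\|y'-z\|^2+2a(\Phi(y')-\Phi(z))+a^2G(y')^2+S\le\|y-z\|^2\quad\text{for all }z. \tag{3.2}$$

Take $z=y$ and $z=y'$, and use $\Phi(y)-\Phi(y')\le G(y)\|y-y'\|$. This gives

$$\|y-y'\|\ge aG(y'),\quad \Phi(y)-\Phi(y')\ge aG(y')^2+\frac Sa,\quad G(y)^2-G(y')^2\ge \frac S{a^2}. \tag{3.3}$$

**Lemma 3.1** *A trial $d$ of size $t$ at $y$ satisfies*

$$\|y+d-z\|^2+2t(\Phi(y)-\Phi(z))\le\|y-z\|^2+t^2G(y)^2\quad\text{for all }z. \tag{3.4}$$

*If $t\le1/L$, then $(y,y+d)$ is a $(t,0)$-pair.*

**Proof** We have $\Delta\Psi\le G(y)\|d\|$, so $2t\Delta\Psi-\|d\|^2\le t^2G(y)^2$. Thus (3.4) follows from (2.1).

Let $u=\nabla f(y+d)-\nabla f(y)$. Then $u-d/t\in\partial\Phi(y+d)$, and smooth convexity gives $u^Td-B\ge\|u\|^2/(2L)$. For $t\le1/L$ it follows that $t^2G(y+d)^2\le\|d\|^2-2tB$. Insert this and $\Psi(y;d)=\Phi(y+d)-B$ into (2.1). $\square$

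**Lemma 3.2** *Let $(y,y')$ be an $(a,S_1)$-pair, and write $G'=G(y')$ and $G''=G(y'')$.*

*(a) If $(y',y'')$ is a $(b,S_2)$-pair, then $(y,y'')$ is an $(a+b,S)$-pair with*

$$S=S_1+(1+2a/b)S_2+a^2(G'^2-G''^2)\ge S_1+(1+a/b)^2S_2.$$

*(b) Let $d$ be the trial of size $t=a/\rho$ at $y'$. If $(y'+d,y'')$ is an $(a,S_2)$-pair, then $(y,y'')$ is a $(\rho a,S_1+\rho^2S_2)$-pair and $G''\le G'$.*

**Proof** For (a), add the two inequalities (3.2) and apply (3.3) to the second pair.

For (b), let $V=\Phi(y')-\Phi(y'')$ and $D=\|y'-y''\|$. Add (3.4) to the inequality for the second pair, and take $z=y'$ and then $z=y''$:

$$a^2G''^2+S_2\le t^2G'^2+2aV-D^2,\qquad a^2G''^2+S_2\le t^2G'^2-2tV+D^2. \tag{3.5}$$

Their average is

$$a^2G''^2+S_2\le t^2G'^2+(a-t)V. \tag{3.6}$$

The sum of (3.4) and the inequalities for both pairs is

$$\|y''-z\|^2+2\rho a(\Phi(y'')-\Phi(z))+\big[2(a+t)V+(a^2-t^2)G'^2\big]+a^2G''^2+S_1+S_2\le\|y-z\|^2.$$

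The bracket equals $2\rho$ times the right-hand side of (3.6), and $1+2\rho=\rho^2$. This proves the first assertion.

Suppose $G''>G'$. Then (3.6) gives $V>(a+t)G'^2$. Since $V\le G'D$, we get $D>(a+t)G'$. But the first inequality in (3.5) gives $(D-aG')^2<t^2G'^2$, a contradiction. $\square$

If every trial were accepted, Block$(j)$ would produce an $(a_j,0)$-pair in at most $2^j$ iterations. This recovers the bound $O(\kappa^\beta)$ of [2]. We now account for rejections.

**Lemma 3.3** *Suppose the trial of size $t$ at $y$ is rejected, $G(y)<\infty$, and $(y,y')$ is a $(t,0)$-pair. Then*

$$\ell:=G(y)^2-G(y')^2\ge\frac{1-\mu_0}{10(1+Lt)}\,G(y)^2.$$

**Proof** Adding (3.4) at $z=y'$ to (3.2) at $z=y$ gives $\|y+d-y'\|^2\le t^2\ell$. Let $\varphi(x)=f(x)-f(y)-\nabla f(y)^T(x-y)$ and $D=\|y-y'\|$. Convexity of $g$ and (3.2) at $z=y$ give

$$\varphi(y')\le G(y)D-\Phi(y)+\Phi(y')\le G(y)D-\frac{D^2}{2t}-\frac t2G(y')^2\le\frac{t\ell}2.$$

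Since $\|\nabla\varphi\|^2\le2L\varphi$, the function $\sqrt\varphi$ is $\sqrt{L/2}$-Lipschitz. Hence $B=\varphi(y+d)\le t(1+Lt)\ell$.

We may assume $\ell\le G(y)^2/10$. Then $\|d\|\ge t(G(y')-\sqrt\ell)\ge tG(y)/2$, so $\Delta\Psi\ge tG(y)^2/4$. Now apply (3.1). $\square$

Let $n_0=n_1=1$ and $n_j=2n_{j-1}+1\le2^j$ for $j\ge2$. In the rest of this section, constants depend only on $\mu_0$.

**Lemma 3.4** *If a call of Block$(j)$ goes from $y$ to $y'$ in $n_j+U$ iterations, then $(y,y')$ is an $(a_j,S)$-pair for some $S$ with*

$$U\,G(y')\le C_1L\,2^j\rho^{-j/2}\sqrt S.$$

**Proof** For $j\le1$ use Lemma 3.1. For $j\ge2$, let $S_1,S_2$ be given by induction for the two calls of Block$(j-1)$.

If the middle trial is rejected, let $S_3$ belong to the call of Block$(j-2)$, and put $S_4=c_1\rho^jG(y')^2/L^2$. For a suitable $c_1>0$, Lemma 3.3 and two applications of Lemma 3.2(a) allow

$$S=S_1+\rho^2S_2+\rho^2S_3+S_4.$$

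If the trial is accepted, Lemma 3.2(b) allows the same value with $S_3=S_4=0$.

In both cases the value of $G$ at the end of each subcall is at least $G(y')$. The excess $U$ is the sum of the excesses of the subcalls, plus $n_{j-2}$ after a rejection. With $C_1=c_1^{-1/2}$, the Cauchy–Schwarz inequality gives

$$\frac{U\,G(y')}{C_1L2^j\rho^{-j/2}}\le\frac{\sqrt\rho}2\big(\sqrt{S_1}+\sqrt{S_2}\big)+\frac\rho4\sqrt{S_3}+\frac14\sqrt{S_4}\le\Big(\frac\rho4+\frac1{4\rho}+\frac18\Big)^{1/2}\sqrt S\le\sqrt S.\qquad\square$$

**Theorem 3.5** *Let $0\le\delta\le\min\{\mu_0,1-\mu_0\}/4$ and $\kappa\ge2$. Under the recursive rule, $\Phi(y^k)$ is nonincreasing and falls to $\Phi^*+\varepsilon$ or below within $O(\kappa^p\sqrt{\log\kappa})$ iterations.*

**Proof** Let $z_i$ be the point after $i$ calls of Block$(j_*)$, and let $G_i=G(z_i)$. By Lemma 3.2(a),

$$\|z_i-y^*\|\le R,\qquad G_i\le R/a_{j_*},\qquad \Phi(z_i)-\Phi^*\le R^2/(2ia_{j_*}).$$

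The first index $n$ with error at most $\varepsilon$ is therefore $O(\sqrt\kappa)$. For $1\le i<n$ we have $G_i\ge\varepsilon/R$. So the nonnegative numbers $\ell_i=\log(G_{i-1}^2/G_i^2)$, $2\le i<n$, have sum $O(\log\kappa)$.

Every call costs $O(\rho^{j_*})=O(\sqrt\kappa)$ iterations. We use this bound for the first call, the last call, and the $O(\log\kappa)$ calls with $\ell_i>1$. For any other call, (3.3) gives $S\le2a_{j_*}^2G_i^2\ell_i$. By Lemma 3.4 these calls together cost at most

$$2^{j_*}\sum_i\Big(1+C\sqrt{\rho^{j_*}\ell_i}\Big)=O\big(2^{j_*}\sqrt{\kappa\log\kappa}\big).$$

Finally, $2^{j_*}=O(\kappa^{\beta/2})$. $\square$

## 4. Construction of Hard Problems

From now on a *step* is an accepted trial, and *time* is the sum of the sizes of the steps taken. On a sum of problems in separate variables, the algorithm acts on each summand separately, and $\Delta\Phi$, $\Delta\Psi$ and $B$ are additive.

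We begin with a combinatorial fact. Place $n$ unit intervals in a row, separated by gaps $g_1,\dots,g_{n-1}\ge0$. Removing a set $I$ of *marked* gaps leaves $|I|+1$ pieces. Define

$$c(I)=\frac{\text{product of the lengths of the pieces}}{\prod_{i\in I}rg_i}\in(0,\infty].$$

**Lemma 4.1** *For each $\beta_2\in(0,\beta)$ there is $r\in[1/2,1)$ such that $\min_Ic(I)\le n^{1/\beta_2}$ for all $n$ and all gaps. In a minimizing set, every marked gap is at least $1/3$.*

**Proof** We first choose $r$ so that

$$x,y>0,\quad x+y+xy/r=1\quad\Longrightarrow\quad x^{\beta_2}+y^{\beta_2}\ge1. \tag{4.1}$$

Let $y=(1-x)/(1+x)$ and $\omega(x)=x^\beta+y^\beta$. Then $\omega'$ has the sign of

$$(1-\beta)\log(y/x)+2\log(1+x)-\log2 .$$

The derivative of this expression, multiplied by $x(1-x^2)$, is a nonzero quadratic. So $\omega'$ has at most three zeros in $(0,1)$. One is $1/\rho$. Since $\omega=1$ at $0$, $1/\rho$ and $1$, Rolle's theorem places exactly one on each side of it. As $\omega>1$ near $0$, it follows that $\omega\ge1$ on $[0,1/\rho]$, and by symmetry on $[0,1]$.

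Thus (4.1) holds strictly for $r=1$. For $r\ge1/2$ and $x$ below a fixed small constant it holds because $y\ge1-3x$, and likewise for small $y$. Compactness now gives (4.1) for some $r<1$.

Marking a gap $g$ that splits a piece into parts $x,y\ge1$ multiplies the cost by

$$\frac{xy}{rg(x+y+g)}. \tag{4.2}$$

This exceeds $1$ if $g<1/3$, which proves the last assertion. It also increases strictly in $x$ and $y$. Hence sets of finite cost satisfy

$$c(I\cup I')\,c(I\cap I')\le c(I)\,c(I'),$$

with strict inequality if $I,I'$ are disjoint and nonempty. So minimizers are closed under intersection, and any two nonempty minimizers meet.

We prove the bound by induction on $n$, the case $n=1$ being trivial. The function $W=\min_Ic(I)$ is continuous in the gaps. It tends to zero at infinity, as one sees by marking the gaps that diverge. Choose gaps that maximize $W$.

No gap belongs to every minimizer, since decreasing it would increase $W$. Hence $\emptyset$ is a minimizer. It is not the only one, since otherwise increasing $g_1$ would increase $W$. So there is a nonempty minimizer $I$ contained in all nonempty minimizers.

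Suppose $I$ contains two gaps $g_i\ge g_j$. Replace them by $g_i+\zeta+\zeta^3$ and $g_j-\zeta$ with small $\zeta>0$. Their sum rises and their product falls, so $W$ increases, which is impossible. Hence $I=\{i\}$, and

$$W=x+y+g_i=\frac{xy}{rg_i},$$

where $x,y$ are the lengths of the two pieces. By minimality, $x$ and $y$ are the minimal costs of those pieces. Now (4.1), applied to $x/W$ and $y/W$, and the induction hypothesis give $W^{\beta_2}\le x^{\beta_2}+y^{\beta_2}\le n$. $\square$

Let $H_v(z)=\int_0^z\min\{\max\{u,0\},v\}\,du$. For $Z\ge v>0$, the *wall* $(v,Z)$ is the problem

$$\text{minimize}\quad H_v(z)+w^2/2\quad\text{subject to}\quad z\ge-Z,\quad w\ge0,\quad w\ge-z,$$

started at $(Z,0)$. Here $g$ is the indicator function of the constraints. We call $w^2/2$ the *energy* of the wall.

**Lemma 4.2** *At time $\tau$ after its start, a wall has the following properties.*

*(a) Its state is $(z,0)$ with $z\ge0$, or $(-w,w)$ with $w>0$. Moreover $H_v'(z)\le v\min\{1,\exp(Z/v-\tau)\}$.*

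*(b) From $(z,0)$, a trial of size $t$ has $\Delta\Psi\le tH_v'(z)^2$, and $B$ is at least the new energy.*

*(c) From $(-w,w)$, the trial leads to $(-w',w')$ with $w'=\max\{1-t/2,0\}w$. It has $\Delta\Psi=w(w-w')$ and $B=(w-w')^2/2$.*

*(d) If $4\le u\le t$ and $Z/v-\tau\in[u/4,u/2]$, then $B\ge v^2u^2/32$.*

**Proof** From $(z,0)$, put $\tilde z=z-tH_v'(z)$. The projection of $(\tilde z,0)$ onto the constraints is the point itself if $\tilde z\ge0$. Otherwise it is $(-w',w')$ with $w'=\min\{-\tilde z/2,Z\}$. From $(-w,w)$, projecting $(-w,(1-t)w)$ gives the point in (c). These formulas prove (b), (c) and the first part of (a).

While $z>0$, the iterates stay below the solution of $\dot z=-\min\{z,v\}$, which completes (a). In (d) we have $z=Z-v\tau$ and $\tilde z\le-vu/2$, while $Z\ge vu/4$. So $w'\ge vu/4$. $\square$

We now fix the parameters. Take $1/2\le\beta_1<\beta_2<\beta$, and take $r$ from Lemma 4.1. Choose $M\ge2$ so large that $\xi:=r^{1/(4M)}<\cos(\pi/2M)$. For large $T$ put

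$$J=\lceil(10/\mu_0)\log T\rceil,\qquad K=\lceil J^{2/(\beta_2-\beta_1)}\rceil,\qquad \Lambda=K^{13},\qquad s_0=K^{C_0},$$

where $C_0$ is a sufficiently large constant. Constants $c,C$ depend only on $\beta_1,\beta_2,\mu_0$. A *scale* is a power of two $s\in[s_0,T]$. For a given scale put

$$h=\frac{s}{K\Lambda^{4M+4}},\qquad h_l=\Lambda^{2l}h .$$

For large $C_0$ we have $h\ge Ks^{\beta_1}$.

A *run of length $j$ at scale $s$* is a string of consecutive steps made up of $j+1$ *long* steps, with sizes in $[s,Ks)$, separated by $j$ possibly empty *clusters*. A cluster must consist of at most $h$ steps, all smaller than $s$, whose sizes $t$ satisfy

$$1+\sum\min\{1,Kt/s\}\le(K/4)^{\beta_2}. \tag{4.3}$$

In particular a cluster lasts at most $Ks$.

A *stage* is a string of consecutive steps of total duration $\sigma\le2Ks$. Its last step is denoted by $b$. Two kinds of stages will occur.

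- A stage is *abrupt* if $\sigma\ge\Lambda h$ and $\sigma-b+1\le3\sigma/\Lambda$.
- A stage is *regular* if $b\ge s/(3K)$ and, for each $l=1,\dots,2M+1$, some step of size at least $1$ ends at a time $\theta_l\in[h_l,\Lambda h_l]$ after the start of the stage. These times are smaller than $b$, so none of these steps is the last one.

A *relay* for a string of steps, with input $X>0$ and output $X'>0$, is a convex function $\psi\ge0$ with a 1-Lipschitz gradient. It comes with two coordinate vectors $e,e'$ and a number $\ell\ge0$ such that:

(R1) $\psi(xe)=0$ for $x\le0$, and $\psi(xe')=0$ for $x\ge\ell$.

(R2) Gradient steps of the given sizes take $Xe$ to $(\ell+X')e'$. Before the last step, the $e$-coordinate is always nonnegative and the $e'$-coordinate is at most $\ell$.

**Lemma 4.3** *(a) An abrupt stage has a relay with $X'\ge K^6X$ and $\|\nabla\psi\|\le X/h$ everywhere.*

*(b) Any $n$ consecutive regular stages have a relay, and amplitudes $X=X_1,\dots,X_{n+1}=X'$, such that*

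$$\frac{X_{j+1}}{X_j}\ge\frac{rb_j}{\sigma_j-b_j}\ \ (j<n),\qquad \frac{X_{n+1}}{X_n}\ge K^{-4},\qquad \|\nabla\psi\|\le\frac{\max_jX_j}{h}.$$

*In both cases $X$ is arbitrary, and the ratios do not depend on it.*

**Proof** We take $\psi(y)=\min_P\{\chi(P)+\|y-P\|^2/2\}$, where $\chi$ is the maximum of zero and finitely many affine functions. Then $\psi$ vanishes where $\chi$ does, and $\|\nabla\psi\|$ is bounded by the largest slope of $\chi$. Moreover, $q\in\partial\chi(P)$ implies $\nabla\psi(P+q)=q$.

(a) For $u\in(0,1)$ with $u\sigma\ge\sigma-b+1$, put

$$q=\frac X\sigma\Big(e-\sqrt{1/u-1}\;e'\Big),\qquad P=Xe-u\sigma q,\qquad \chi(y)=\max\{0,q^Ty\}. \tag{4.4}$$

Then $q^TP=0$ and $\|P\|^2=(1-u)X^2$. Every iterate $y$ before the last step has $y-q\in[Xe,P]$, so its gradient is $q$. The final point is $X\sqrt{1/u-1}\,e'$. With $\ell=P^Te'$ we obtain a relay with

$$X'=X(1-u)^{3/2}u^{-1/2}. \tag{4.5}$$

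The choice $u=3/\Lambda$ proves (a).

(b) We use coordinate vectors $e=e_0,e_1,\dots,e_{2n}=e'$. For orthonormal $a,a'$, the *turn from $Ya$ towards $a'$* is the polygon with vertices

$$\xi^lY\Big(a\cos\frac{l\pi}{2M}+a'\sin\frac{l\pi}{2M}\Big),\qquad l=0,\dots,M.$$

We assign a polygon to each stage $j$. It begins with the turn from $X_je_{2j-2}$ towards $e_{2j-1}$.

For $j<n$ it continues with a turn towards $-e_{2j}$ and ends with an edge to the origin. Its $l$th vertex is reached at time $\theta_l$ for $1\le l\le2M$, and the origin at time $\sigma_j-b_j+1$. Continuing at the last velocity until time $\sigma_j$ leads to $X_{j+1}e_{2j}$, where

$$\frac{X_{j+1}}{X_j}=\frac{\sqrt r\,(b_j-1)}{\sigma_j-b_j+1-\theta_{2M}}\ge\frac{rb_j}{\sigma_j-b_j}\ge K^{-3}. \tag{4.6}$$

For $j=n$ the first turn, timed in the same way, is followed by the edge ending at the point $P$ of (4.4). In that formula we use $e_{2n-1}$, $e_{2n}$, the amplitude $\xi^MX_n$, the duration $\sigma'=\sigma_n-\theta_M$, and $u=1-b_n/(2\sigma')\ge1/2$. By (4.5), $X_{n+1}\ge K^{-4}X_n$.

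For an edge $E$, let $t_E$ be its duration and $-q_E$ its velocity. Edges of stage $j$ have lengths between $cX_j$ and $2X_j$. The $l$th edge of any stage has $t_E\ge h_l/2$, and also $t_E\le\Lambda h_l$ unless it is the last edge.

For a vertex $P$, let $F(P)$ be the sum of $t_E\|q_E\|^2$ over the subsequent edges of its stage. If $P$ begins the edge $E$ in stage $j$, then

$$cX_j^2/t_E\le F(P)\le CX_j^2/t_E. \tag{4.7}$$

Let $A_E$ be the affine function with gradient $q_E$ that agrees with $F$ at both ends of $E$. We claim that $A_E(0)\le0$ and $A_E(P)\le F(P)$ for every vertex $P$. For the last edge of a stage, $A_E(0)=0$. For $E$ in stage $j$, three cases remain.

*Case 1: $E$ belongs to a turn, and $P$ is the origin or a vertex of stage $j$ beyond the end $Q$ of $E$.* Write $t_Eq_E=\eta Q+Q^\perp$ with $Q^\perp$ orthogonal to $Q$. Then $\eta=\xi^{-1}\cos(\pi/2M)-1>0$. The vector $Q^\perp$ points backwards along the turn, so $P^TQ^\perp\le0$. Also $\|P\|\le\xi\|Q\|$, where for the last vertex of stage $n$ we use $\xi^2\ge1/2$. Therefore

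$$A_E(P)\le F(Q)-\eta(1-\xi)\|Q\|^2/t_E\le0,$$

because (4.7) gives $F(Q)\le CX_j^2/(\Lambda t_E)$.

*Case 2: $P$ begins an earlier edge $E'$ of stage $j$; or $E$ comes after the first turn of stage $j$, and $P$ begins an edge $E'$ of the first turn of stage $j+1$.* Let $j'$ be the stage of $P$. Here $t_{E'}\le2t_E/\Lambda$, and $X_{j'}\ge K^{-3}X_j$ by (4.6). Since $A_E(0)\le0$, (4.7) gives

$$A_E(P)\le2X_jX_{j'}/t_E\le F(P).$$

*Case 3: $P$ is any other vertex not on $E$.* If $P$ belongs to a later stage, it is orthogonal to $q_E$. If it belongs to an earlier stage, its projection onto the coordinates of stage $j$ is $xe_{2j-2}$ with $x\le0$, and $q_E^Te_{2j-2}\ge0$. In both cases $A_E(P)\le A_E(0)\le0$.

This proves the claim. Put $\chi=\max\{0,\max_EA_E\}$. It equals $F$ at the vertices, so by convexity it equals $A_E$ on $E$. It vanishes at $xe_0$ for $x\le0$ and at $xe_{2n}$ for $x\ge0$.

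Each step begins at least one time unit before the end of the edge on which it begins, so the gradient there is $q_E$. The iterates therefore follow the polygons. With $\ell$ as in (a), properties (R1) and (R2) hold. The slope bound follows from $t_E\ge h_1/2$. $\square$

The next lemma is the key to the lower bound. After a run has occurred, a wall can be added to the problem with almost no effect on the past.

**Lemma 4.4** *Suppose the steps taken so far last at most $T$ and end with a run of length $J$ at scale $s$. Let $v=K/\sqrt s$ and $vs/4\le Z\le2Kvs$. Then there is a problem (P), called a trap, in which $\nabla f$ is 2-Lipschitz and $g$ is the indicator function of a polyhedron, with the following properties.*

*(a) Its initial error and its initial distance to a minimizer are at most $T^{-2}$.*

*(b) After the given steps, two of its coordinates behave under all further trials as a newly started wall $(v,Z)$. The other coordinates never move again.*

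*(c) At every earlier iterate, a trial of any size $t$ has $\|d\|^2\le\eta t^2$ and $\max\{\Delta\Psi,|\Delta\Phi|\}\le\eta t$. Here $\eta=T^{-2}$ until the first step of the run has been taken, and $\eta=K^C/s$ afterwards.*

**Proof** *Division into stages.* Consider one of the first $J-1$ clusters. Cover the times of its iterates, both ends included, by intervals of length $s/K$, each starting at the first time not yet covered. By (4.3) there are at most $(K/4)^{\beta_2}$ intervals. Each gap between them lies within one step.

Apply Lemma 4.1 with unit length $s/K$, and take a minimizing set of gaps. Cut after the steps containing the marked gaps, and after the long step that follows the cluster. This gives one stage for each piece. Each stage has $b\ge s/(3K)$, and $\sigma-b$ is at most the length of its piece.

Define the *nominal gain* of a stage as $r$ times the following marked gap, divided by the length of its piece. For the last piece use $s$ in place of the gap. Nominal gains are at most $K$, and by Lemma 4.1 their product over the cluster is at least $4r\ge2$. Their product over any final group of its stages is at least $1/(4K)$. Indeed, unmarking the gaps inside that group cannot lower the cost, and the resulting piece has length at most $2Ks$.

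Suppose a stage is not regular, and let $l$ be an index at which regularity fails. The first step of size at least $1$ that ends at or after time $h_l$ then ends after $\Lambda h_l$. It begins by time $h_l+h$, since a cluster has at most $h$ steps. Cutting after this step splits off an abrupt stage. Repeat with the remainder, if any. The last part keeps the nominal gain of the original stage, and the other parts get nominal gain $1$.

Every stage is now regular or abrupt. Apply Lemma 4.3(a) to each abrupt stage, and Lemma 4.3(b) to each maximal string of regular stages. The actual gain $X_{j+1}/X_j$ of a stage is at least its nominal gain, except at the end of a regular string, where it may be smaller by a factor $K^5$. The next stage, if there is one, is abrupt and exceeds its nominal gain by a factor of at least $K^5$. So the total gain is at least $2^{J-1}K^{-5}$, and every final group of stages has gain at least $K^{-6}/4$.

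Let $\sigma\le2Ks$ be the duration of the last cluster together with the last long step $b$. Put $q_1=7Kv$ and $q_2=Z/\sigma\le2Kv$. Scale the relays so that each output is the next input and the final output is $q_1\sigma\le14K^3\sqrt s$. Then the first input $X$ is at most $T^{-4}$, and all amplitudes are at most $56K^9\sqrt s$. All relays therefore have slopes at most $K^C/\sqrt s\le1$.

*The two ends.* Let the first step $b_0$ of the run begin at time $\tau_0$, and put $v_0=X/(b_0-1)$. The initial term is $H_{v_0}(-x_0)$, started at $x_0=-v_0(\tau_0+1)$. The coordinate $x_0$ stays negative until that step takes it to $X$.

The terminal term is

$$\psi_{\rm end}(x,z)=\max_{q\in\mathcal T}\Big\{q^T(x-q_1b/2,\ z)-\frac{\|q\|^2}2\Big\},\qquad \mathcal T=\operatorname{conv}\{(0,0),(q_1,-q_2),(0,v)\}.$$

Its gradient is the projection of $(x-q_1b/2,z)$ onto $\mathcal T$, and has norm at most $9K^2/\sqrt s$. The term vanishes at $(x,0)$ for $x\le0$.

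From $(q_1\sigma,0)$, the remaining steps of the run use the gradient $(q_1,-q_2)$ and end at $(0,Z)$. Indeed, before the last step we have $x\ge q_1b$ and $0\le z\le Z$, and the projection condition follows from

$$q_1^2(b/2-1)\ge12K^2v^2s\ge(q_2+v)(Z+q_2).$$

At $(0,z)$ with $|z|\le Z$ the projection is $(0,H_v'(z))$, because $q_2Z\le q_1^2b/2$. At such points $\psi_{\rm end}=H_v(z)$.

*Assembly.* Identify the input coordinate of the first relay with $x_0$. Identify the input of each later term with the output coordinate of the preceding relay minus its offset $\ell$. Let $f$ be the sum of all the terms and $w^2/2$, and impose the wall constraints on $(z,w)$. All relay coordinates other than the inputs start at zero, as do $z$ and $w$. Each coordinate occurs in at most two terms, so $\nabla f$ is 2-Lipschitz.

By (R1) and (R2), at each iterate only the term assigned to the current step has a nonzero gradient. This proves (b). At the initial point only the initial term is nonzero, and moving $x_0$ to zero gives a minimizer. This proves (a).

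At an earlier iterate, no trial decreases $z$ or changes $w$, so $d=-t\nabla f$. Such a trial changes at most three terms, each of which is globally Lipschitz with constant $K^C/\sqrt s\le1$. Before the run, $\|\nabla f\|=v_0\le T^{-4}$. This proves (c). $\square$

## 5. Lower Bounds

By rescaling $y$ and $\Phi$, we may assume in both proofs that $L=4$, $R=5T$ and $\varepsilon=T$, where $T=\kappa/100$. Both problems contain a *clock*, namely the summand $H_1(z)$ started at $z=3T$. Up to time $T$ the clock keeps the error at least $2T-1/2$, and it ensures that every trial has $\Delta\Psi\ge t$ and $\|d\|\ge t$.

**Theorem 5.1** *Let $\mu_0\in(0,1)$, $\delta>0$ and $p'<p$. For all sufficiently large $\kappa$ and every deterministic rule, there are a problem (P) of dimension $O(\kappa^3)$ and reports satisfying (2.2) such that*

$$\Phi(y^k)-\Phi^*>\varepsilon\quad\text{for all }k\le\kappa^{p'}.$$

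*The function $g$ may be taken to be the indicator function of a polyhedron.*

**Proof** Choose $\beta_1$ with $(1+\beta_1)/2>p'$.

*The problem.* We build the problem while the rule runs, and stop when time exceeds $T$ or after $\lceil T\rceil$ iterations. Initially the *current problem* consists of the clock and the *basic walls*

$$(v,\ iv\sqrt T),\qquad v=T^{-1/4},\quad 1\le i\le2\sqrt T.$$

Each report gives the exact values for the current problem. Whenever a step ending by time $T$ completes a run of length $J$ at a scale $s$, we add the $4K+2$ traps

$$v=K/\sqrt s,\qquad Z=ivs/4,\qquad i=1,\dots,4K+2,$$

in unused coordinates. From then on they act as walls.

Additions at scale $s$ are at least $s$ time units apart, so there are at most $T$ traps in all. Each uses $O(T)$ coordinates, and we may fix $N=\lceil T^3\rceil$ in advance. The *final problem* is the sum of all these components. Its initial error is at most $8T$, and its initial distance to a minimizer is at most $5T$.

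*The reports are valid for the final problem.* A report omits only the traps that are added later. At each scale, at most $J$ later additions belong to runs whose first step has already been taken. By Lemma 4.4(c), the values of $\eta$ for the omitted traps have sum at most

$$T^{-1}+\sum_{s}J(4K+2)K^C/s\le1/K, \tag{5.1}$$

provided $C_0$ is large. Because of the clock, (2.2) holds for large $T$, even with $\delta/2$ in place of $\delta$.

*No run has length $J+1$.* We argue in the current problem. By Lemma 4.2(a) and the spacing of the additions, the traps at scale $s$ contribute at most $CK^4/s$ to the sum of the squares $H_v'(z)^2$. The basic walls contribute at most $2$ and the clock contributes $1$. So the whole sum is at most $4$.

Let $\mathcal E$ be the total energy of the walls. By Lemma 4.2(b) and (c), every trial has

$$\Delta\Psi\le4t+\sum w(w-w')\le4t+2\mathcal E, \tag{5.2}$$

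where the sum is over the walls in a state $(-w,w)$. An accepted trial has $B\le(1-\mu_0)\Delta\Psi$. Since

$$w(w-w')-\tfrac12(w-w')^2+\tfrac12w'^2=\tfrac12w^2,$$

the new energy satisfies

$$\mathcal E'\le4t+\mathcal E-\mu_0\sum w(w-w').$$

Thus $\mathcal E'\le\mathcal E+4t$ always, and $\mathcal E'\le(1-\mu_0)\mathcal E+4t$ when $t\ge2$.

Suppose a run of length $J+1$ occurs at scale $s$. Its last step is preceded by $J+1$ long steps within a time of $2(J+1)Ks$. Just before that step, therefore,

$$\mathcal E\le4T(1-\mu_0)^J+8(J+1)Ks .$$

By (5.2), the last step has $\Delta\Psi\le CJKs$. On the other hand, traps were added after the preceding long step, at most $Ks$ time units earlier. One of them satisfies Lemma 4.2(d) with $u=s$, so $B\ge K^2s/32$. Since $K\ge J^2$, we get $B>\Delta\Psi$, and the step could not have been accepted.

*Counting.* If time does not exceed $T$ within $\lceil T\rceil$ iterations, we are done. Otherwise let this first happen at iteration $\bar k$.

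By (5.1), each step has $\Delta\Phi\ge\mu_0\Delta\Psi/2$ in the final problem. Summing over the steps gives $\sum B\le\sum\Delta\Psi\le CT$. For a step $t\ge8\sqrt T$, put $u=\min\{t,T\}$. At least $u/(8\sqrt T)$ basic walls satisfy Lemma 4.2(d), so $B\ge u^3/(256T)$. Hence all steps are smaller than $T$, and

$$\sum_{t\ge8\sqrt T}t^3\le CT^2.$$

In particular every step is $O(T^{2/3})$. Moreover, for a suitable constant $C_2$, the steps larger than $C_2\sqrt T$ last at most $T/2$ in total.

Let $\nu(x)$ be the number of steps of size at least $x$, and put

$$Q=\max\Big\{\bar k,\ \max_{s=1,2,4,\dots}s^{\beta_1}\nu(s)\Big\}.$$

Then $\nu(x)\le2Qx^{-\beta_1}$ for all $x>0$. From $T/2\le\int_0^{C_2\sqrt T}\nu(x)\,dx$ we obtain

$$Q\ge cT^{(1+\beta_1)/2}. \tag{5.3}$$

Suppose $Q>s_0\bar k$. Then $Q=s^{\beta_1}n$ for some scale $s$, where $n=\nu(s)\ge cT^{1/3}$. Consider the $n$ steps of size at least $s$ and the strings between them.

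- At most $2nK^{-\beta_1}$ of these steps have size $Ks$ or more.
- At most $\bar k/h\le ns^{\beta_1}/h\le n/K$ of the strings have more than $h$ steps.
- At most $CnK^{\beta_1-\beta_2}$ of the strings violate (4.3), because the sum over all steps satisfies
$$\sum\min\{1,Kt/s\}=\frac Ks\int_0^{s/K}\nu(x)\,dx\le CK^{\beta_1}n .$$

There are thus $O(n/J^2)$ exceptions. Each meets at most $J+2$ of the $n-J-1$ windows formed by $J+2$ successive steps of size at least $s$. Some window has no exception and is a run of length $J+1$, which is impossible.

Hence $\bar k\ge Q/s_0$. Since $s_0$ is bounded by a power of $\log T$, the theorem follows from (5.3). $\square$

Theorems 3.5 and 5.1 together show that $p$ is the optimal exponent whenever $0<\delta\le\min\{\mu_0,1-\mu_0\}/4$.

The recursive rule jumps directly from short steps to very long ones. In [4], by contrast, each step is at most $\gamma$ times the preceding one. This restriction rules out any polynomial gain.

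**Theorem 5.2** *Fix $\gamma>1$ and $A>0$. For all sufficiently large $\kappa$ there is a problem (P) of dimension $O(\kappa)$, with $g=0$, that has the following property. Consider any sequence of steps that never increases $\Phi$, in which the first step is at most $A/L$ and each later step is at most $\gamma$ times its predecessor. To reach error $\varepsilon$, it needs at least*

$$c\,\kappa\exp\big(-\sqrt{2\log\gamma\,\log\kappa}\,\big)$$

*steps, where $c>0$ depends only on $\gamma$ and $A$.*

**Proof** Let $v=T^{-1/2}$. For $1\le i\le T+2$, add to the clock the summand $H_v(z_i-w_i)+w_i^2/2$, started at $(z_i,w_i)=((i+1)v,v)$. The gradient is 3-Lipschitz, the origin is a minimizer within distance $5T$, and the initial error is at most $4T$. As long as $\tau\le i-1$, we have $w_i=v$ and $z_i-w_i=v(i-\tau)$.

Let $u_0,\dots,u_n$ be consecutive steps of size at least $6$, beginning at time $\tau\le T$, and put $i=\lceil\tau\rceil+1$. After $u_0$ we have $w_i=v$ and $z_i<w_i$. After $u_1$ we have $|w_i|=(u_1-1)v\ge5v$. A further step $t\ge6$ gives

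$$|w_i'|\ge(t-1)|w_i|-tv\ge t|w_i|/2.$$

Since $\Phi\le5T$ throughout, it follows that $\prod_{j=1}^n(u_j/2)\le\sqrt{10}\,T$.

Let $A'=\max\{6,A\}$. A step of size at least $A'\gamma^n$ has $n$ predecessors of sizes at least $6\gamma^{n-1},\dots,6$. If it begins by time $T$, we conclude that $\gamma^{n(n+1)/2}\le\sqrt{10}\,T$. So every step beginning by time $T$ is $O(\exp\sqrt{2\log\gamma\log T})$. Since time must exceed $T$ before the error falls to $\varepsilon$, the bound follows. $\square$

## 6. Parallel Decomposition Algorithm

For problem (1.2), one iteration of Algorithm 1 consists of $m$ parallel proximal subproblems and one minimization of $f_0$ plus a linear function. The quantities $\Delta\Phi$ and $\Delta\Psi$ are by-products of these computations [4, Section 4]. Our bounds carry over to this setting for every number of blocks.

**Theorem 6.1** *Let $\kappa=mR^2/(\alpha\varepsilon)$, and measure the error by the objective of (1.2).*

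*(a) If (1.2) has a solution within distance $R$ of $y^1$, then Theorem 3.5 applies with $L=m/\alpha$.*

*(b) For every $m\ge1$, Theorems 5.1 and 5.2 remain true when the problem is required to be the dual of a problem (1.1) in which the sets $\operatorname{ri}(\operatorname{dom}f_i)$ have a common point. The dimension bounds then refer to $n$.*

**Proof** Part (a) holds because the smooth term in (1.2) has an $(m/\alpha)$-Lipschitz gradient.

For (b), take either problem of Section 5 and add $\zeta\|y-y^*\|^2/2$ to $f$, where $0<\zeta\le1$. This keeps $y^*$, $\Phi^*$ and the Lipschitz bound $L=4$. Both theorems remain true for small $\zeta$.

- In Theorem 5.1 only finitely many trials occur. They depend continuously on $\zeta$, and (2.2) held with $\delta/2$. So the same reports remain valid.
- In Theorem 5.2 it suffices to consider at most $\lceil T\rceil$ steps, each of size at most $A\gamma^{T+1}$. The iterates converge uniformly over such sequences as $\zeta\to0$. Descent for the perturbed problem then gives $\Phi\le5T$ for the unperturbed one, which is all that the proof used.

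In both cases the clock still keeps the error above $T$ up to time $T$.

Now $f$ is smooth and strongly convex, and $g$ is an indicator function. Define

$$f_0^*(u)=f(u/\sqrt m),\qquad f_i^*(-u)=g(\sqrt m\,u),\quad i=1,\dots,m.$$

Then $f_0$ is finite, differentiable and strongly convex with modulus $m/L$. The functions $f_1,\dots,f_m$ are closed, proper, convex and identical, so the relative interiors of their domains meet.

The map $y\mapsto(y,\dots,y)/\sqrt m$ is an isometry onto the diagonal, and it carries $f$ and $g$ to the two parts of (1.2). By symmetry and uniqueness, a trial at a diagonal point remains on the diagonal. The two problems therefore have corresponding iterates, errors and reports. $\square$

## References

[1] J.M. Altschuler and P.A. Parrilo, "Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization," arXiv:2309.16530, 2023.

[2] J. Bok and J.M. Altschuler, "Accelerating proximal gradient descent via silver stepsizes," in *Conference on Learning Theory*, 2025.

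[3] A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Trust-Region Methods*, SIAM: Philadelphia, 2000.

[4] M. Fukushima, M. Haddou, V.H. Nguyen, J.-J. Strodiot and T. Sugimoto, "A parallel descent algorithm for convex programming," manuscript, August 1993.

[5] B. Grimmer, K. Shu and A.L. Wang, "Composing optimized stepsize schedules for gradient descent," arXiv:2410.16249, 2024.

[6] S.-P. Han and G. Lou, "A parallel algorithm for a class of convex programs," *SIAM Journal on Control and Optimization*, vol. 26, pp. 345-355, 1988.

[7] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[8] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418, 2026.

[9] C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He, "Lower bounds for anytime acceleration of gradient descent," arXiv:2607.02053, 2026.

[10] Y. Ye and K. Liu, "Silver rate is (almost) optimal for gradient descent," preprint, 2026 (cited from memory; no proof here relies on it).

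[11] Z. Zhang and R. Jiang, "Accelerated gradient descent by concatenation of stepsize schedules," arXiv:2410.12395, 2024.

[12] Z. Zhang, J.D. Lee, S.S. Du and Y. Chen, "Anytime acceleration of gradient descent," arXiv:2411.17668, 2024.

[13] "Stepsize-based acceleration of gradient descent with unknown smoothness constants," arXiv:2612.49304.
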